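# The Worst Case Winter Criterion Recovers Endmembers Exactly From Outward Pure Pixels for Noise Below Half the Simplex Width

Claude

*Autonomous unpublished manuscript*

**Abstract**—Winter's maximum-volume criterion identifies hyperspectral endmembers from noiseless data with pure pixels, but noise inflates the simplex that it finds. Chan, Ma, Ambikapathi, and Chi proposed a worst case version, in which every vertex backs off by up to a radius $r$, and supported it by experiments. This paper gives its identifiability theory. Suppose that the noise in the dimension-reduced pixels is bounded by a known $r$ that is less than half the width of the endmember simplex. We prove that the criterion has zero error if and only if every endmember has an *outward pure pixel*, that is, one displaced by exactly $r$ along the extended altitude. All other noise may be adversarial. The constant $1/2$ is the best that holds for all numbers of endmembers, and no method can raise it above $1/\sqrt2$. At every fixed fraction of the threshold, the recovery is stable when the pure pixels are only nearly outward. In the same range, outward pure pixels allow the endmembers to be computed to any accuracy with polynomially many convex programs. For a fixed simplex with a positive fraction of pure pixels of each endmember, and uniform ball noise below the threshold, it follows that the worst case criterion is consistent and Winter's is not.

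**Index Terms**—Endmember extraction, identifiability, max–min optimization, robust optimization, separable matrix factorization, simplex volume.

## I. INTRODUCTION

Under the linear mixing model, the pixels of a hyperspectral image lie in a simplex whose vertices are the spectra of the materials, or endmembers. Two beliefs guide most geometric methods for finding them. Winter [2] takes the largest simplex inside the data cloud, and Craig [3] takes the smallest simplex around it.

Chan, Ma, Ambikapathi, and Chi [1] proved that, without noise, Winter's belief is correct exactly when pure pixels exist. They also observed that noise enlarges the data cloud, and with it Winter's simplex. Their remedy was a max–min problem. One player chooses the vertices in the data hull, and an opponent then moves each vertex by at most $r$ to reduce the volume. The moved vertices are the estimates.

Three questions were left unanswered. Does the backoff remove the effect of the noise? How much noise can it withstand? Can the estimate be computed, given that both levels of the problem are nonconvex? We answer these questions for bounded noise. The governing quantity is the width $\omega$ of the endmember simplex, the least distance between two parallel hyperplanes that enclose it.

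### A. Contributions and Related Works

Throughout, the backoff radius $r$ is a known bound on the noise, and $N$ is the number of endmembers.

1) For $r<\omega/2$, the worst case criterion recovers the endmembers exactly if and only if outward pure pixels exist (Theorem 1). This is the noisy counterpart of [1, Theorem 1]. It rests on a new inequality for the volume of a simplex whose vertices range over balls (Lemma 3).
2) The constant $1/2$ is sharp as $N\to\infty$. Under the same assumptions, no estimator can replace it by a constant above $1/\sqrt2$ (Theorem 2).
3) For $2r/\omega\le\delta_0<1$, the error is controlled by how far the best pure pixels are from being outward, with constants that depend only on $\delta_0$ (Theorem 3). For two random noise models, this gives a provable advantage over Winter's criterion (Corollary 1).
4) For every fixed $\delta_0<1$, an algorithm of polynomial complexity recovers the endmembers to any accuracy when $2r/\omega\le\delta_0$ and outward pure pixels exist (Theorem 4).

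The closest works are [1] and its sequel [4], which gives fast decoupled updates for the max–min problem. We know of no earlier proof that this criterion recovers the endmembers at a positive noise level.

Robust pure-pixel search has been studied extensively, starting with [5] and [6]. Let $\sigma_{\min}$ be the smallest singular value of the signature matrix. Successive projection with semidefinite preconditioning has error of order $r$ times a condition number when $r=O(\sigma_{\min}/N^{3/2})$ [7], [8], and this error bound is tight [9]. For a noise-tolerant form of Craig's criterion with pure pixels, [10] proves an error bound linear in $r$ in the same range. These results place no condition on the direction of the noise, and their errors do not vanish at fixed $r$. We impose such a condition on $N$ pixels and obtain zero error. Since $\omega\ge2\sigma_{\min}/\sqrt N$ by Lemma 1(a), our noise range is also larger by a factor of order at least $N$.

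Consistency under random noise can be reached in other ways. Brunel, Klusowski, and Yang [11] subtract the noise radius from the empirical support function in a number of directions that is exponential in the dimension. Wu *et al.* [12] use a likelihood model for the abundances. Our main theorems are deterministic and concern the criterion of [1] itself.

The algorithm borrows the loner test of [5], the idea of enumerating a small eigenspace (see, e.g., [14]), and a simultaneous form of the update in [4]. Lemma 1(b) is an instance of the little Grothendieck inequality (see [13]).

### B. Organization of This Paper and Notations

Section II sets up the model. Sections III and IV treat exact and approximate recovery. Sections V and VI give the algorithm and its complexity, and Section VII concludes. The longer proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $B$ for the closed unit ball of $\mathbb R^{N-1}$. Sums and differences of sets are Minkowski sums and differences, so $S-S=\{x-y:x,y\in S\}$. A tuple of $N$ points is a matrix $V=[v_1,\dots,v_N]$, and $\operatorname{vol}(V)$ and $\omega(V)$ are the volume and width of its convex hull.

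## II. PROBLEM STATEMENT AND CONVEX GEOMETRY

### A. Problem Statement and Assumptions

As in [1], we work with dimension-reduced pixels,

$$x[n]=\sum_{i=1}^N s_i[n]\,\alpha_i+w[n]\in\mathbb R^{N-1},\qquad n=1,\dots,L,\quad N\ge2. \tag{1}$$

The error of the dimension reduction itself is not studied here. Let $A=[\alpha_1,\dots,\alpha_N]$, let $S$ be its convex hull, and let $\omega$ and $D$ be the width and diameter of $S$. Let $K$ be the convex hull of the pixels. We use the following assumptions.

(A1) Every $s[n]$ is nonnegative and sums to one.

(A2) The $\alpha_i$ are affinely independent.

(A3) $\|w[n]\|\le r$ for all $n$, where $r>0$ is known.

(A4) (Pure pixels) For each $i$, some pixel has $s_i[n]=1$.

Let $g_i$ be the gradient of the $i$th barycentric coordinate of $S$, and put $h_i=g_i/\|g_i\|$. Thus $h_i$ points along the $i$th altitude, from the opposite facet toward $\alpha_i$, and this altitude has length $1/\|g_i\|$.

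(A5) (Outward pure pixels) For each $i$, the point $\alpha_i+rh_i$ is a pixel.

Under (A4), the *best pure pixel* $\alpha_i+w_i^\circ$ of endmember $i$ is the one whose noise has the largest component along $h_i$. Define the dimensionless *shortfall*

$$\eta=\sum_{i=1}^N\|g_i\|\,(r-h_i^Tw_i^\circ). \tag{2}$$

Under (A1)–(A3), assumption (A5) is equivalent to (A4) with $\eta=0$.

The worst case Winter problem [1, eq. (32)] is

$$\max_{V\in K^N}\varphi(V),\qquad \varphi(V)=\min_{U\in(rB)^N}\operatorname{vol}(V-U). \tag{3}$$

An *estimate* is a tuple $V-U$ in which $V$ solves the outer problem and $U$ solves the inner problem for $V$. For any tuple $\hat A$, let $\operatorname{err}(\hat A)$ be $\max_i\|\hat\alpha_i-\alpha_i\|$, minimized over the orderings of $\hat A$.

### B. Convex Geometry Representation

In all lemmas, in Table I, and in the proofs unless stated otherwise, we scale the data so that $r=1$.

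For an affinely independent tuple $V$, define $g_i(V)$ and $h_i(V)$ as above. Let $G(V)$ have rows $g_i(V)^T$, and let $H(V)$ have columns $h_i(V)$. Omitting the argument $V$, put

$$\delta=\frac2{\omega(V)},\qquad T=HG=\sum_i\frac{g_ig_i^T}{\|g_i\|}\succ0,$$

$$\|Z\|_V^2=\sum_i\|g_i\|\|z_i\|^2,\qquad \Phi_V(U)=\sum_i\|g_i\|(1-h_i^Tu_i).$$

The condition $r<\omega/2$ now reads $\delta(A)<1$, and $\eta=\Phi_A(W^\circ)$. For $U\in B^N$,

$$\|U-H\|_V^2\le2\Phi_V(U), \tag{4}$$

with equality when the $u_i$ are unit vectors.

**Lemma 1 (Moving the Vertices):** Let $V$ be affinely independent.

(a) $\delta=\max_{y\in B}\|Gy\|_1$, $\ \sum_i\|g_i\|^2\le\delta^2$, and $\|g_i\|\ge1/\operatorname{diam}(V)$.

(b) If $W\in B^N$, then $\|WG\|\le\delta$ and $\|WG\|_F\le2\delta$. In particular, these bounds hold for $T$.

(c) $\|ZGQ\|_F^2\le\|Q^TTQ\|\,\|Z\|_V^2$ for all $Z$ and $Q$.

(d) Let $V'=V+Z$ and $X=I+ZG$. Then $\operatorname{vol}(V')=|\det X|\operatorname{vol}(V)$. If $X$ is invertible, then

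$$G(V')=GX^{-1},\qquad \delta(V')\le\delta\|X^{-1}\|,\qquad \Phi_V(H(V'))\le\tfrac12\delta(V')\|ZG\|_F^2 .$$

**Lemma 2 (Mixing the Vertices):** Let $\Pi$ be an $N\times N$ column-stochastic matrix. Put $\mu_i=1-\Pi_{ii}$ and $\mu=\max_i\mu_i$.

(a) $|\det\Pi|\le1$. If $|\det\Pi|\ge1-t$ with $0\le t<1/5$, the columns can be reordered so that $\mu\le2t$.

(b) If $\mu\le1/4$, then $\tilde A=A\Pi$ is affinely independent. With $G=G(A)$ and $\tilde G=G(\tilde A)$,

$$\delta(\tilde A)\le\frac{\delta(A)}{1-2\mu},\qquad \|(\tilde G-G)y\|_1\le4\mu\|Gy\|_1,\qquad E:=\sum_i\|\tilde g_i-g_i\|\le4\sum_i\mu_i\|g_i\| .$$

Moreover, $\Phi_A(U)\le\Phi_{\tilde A}(U)+2E$ for all $U\in B^N$.

*Proof:* Both lemmas are proved in Appendix A. ∎

## III. IDENTIFIABILITY OF THE WORST CASE WINTER PROBLEM

### A. Exact Recovery and Its Threshold

**Theorem 1 (Endmember Identifiability in Noise):** Assume (A1)–(A3) and $r<\omega/2$. If (A5) holds, every estimate from (3) equals $A$ up to ordering. If (A5) fails, no estimate does.

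*Proof:* See Appendix C. ∎

The theorem places no restriction on the number of pixels, on the other abundances, or on the other noise vectors beyond (A3). It involves neither $N$ nor a condition number. The threshold $\omega/2$ is the noise level at which the endmembers can first be pushed into a common hyperplane.

**Theorem 2 (Sharpness):**

(a) Let $N\ge4$ be even, let $S$ be regular, and let
$$r\ge\frac\omega2\Big(1-\frac1{\sqrt{N-1}}\Big)^{-1}.$$
For every data set satisfying (A1)–(A3), no estimate from (3) equals $A$ up to ordering.

(b) For every $\gamma>1/\sqrt2$, there are a data set with $N=L=4$ and a radius $r$ such that two different endmember sets each satisfy (A1)–(A5) and $r<\gamma\omega$.

*Proof:* See Appendix D. ∎

Part (a) concerns the criterion (3), while part (b) applies to every method.

### B. A Volume Inequality and the Inner Problem

The difficulty in Theorem 1 is global. At the outward pixels, undoing the noise is a stationary move for the opponent. One must show that no coordinated tilting or flattening of the simplex does better.

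**Lemma 3 (Volume Inequality):** Let $V$ be affinely independent with $\delta<1$, and let $W,U\in B^N$. Put

$$a=\sqrt{\Phi_V(W)},\qquad \ell=a+\sqrt{\Phi_V(U)},\qquad \delta'=\delta+\sqrt2\,a.$$

(a) If $\delta'<1$, then $\operatorname{vol}(V+W-U)\ge\operatorname{vol}(V)\exp\big((1-\delta')\ell^2-2a\ell\big)$.

(b) $\operatorname{vol}(V+W-H)\le\operatorname{vol}(V)\exp\big(-(1-\delta)a^2\big)$.

*Proof:* See Appendix B. ∎

Taking $W=H$ in (a) gives the central inequality

$$\operatorname{vol}(V+H-U)\ \ge\ \operatorname{vol}(V)\,e^{(1-\delta)\Phi_V(U)}\qquad\text{for all }U\in B^N. \tag{5}$$

It also shows when the alternating routine of [1, Table III], offered there as an approximation, is exact.

**Property 1:** Let $V$ be any tuple. If $U$ is a stationary point of the inner problem in (3) and $\omega(V-U)>2r$, then $U$ is its unique global minimizer. In particular, if $\omega(V)>4r$, there is only one stationary point, and cyclic minimization over $u_1,\dots,u_N$ converges to it.

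*Proof:* The gradient of the objective in $u_i$ is $-\operatorname{vol}(V-U)\,g_i(V-U)$. Stationarity therefore means $U=rH(V-U)$, and (5) applied to $V-U$ gives the first claim.

If $\omega(V)>4r$, every feasible $V-U$ has width above $2r$. The objective is then smooth, is affine in each block, and has unique block minimizers. Under these conditions every limit point of cyclic minimization is stationary [15, Prop. 2.7.1]. Compactness completes the proof. ∎

## IV. STABILITY AND RANDOM NOISE

Fix $\delta_0\in(0,1)$. From now on, $c$ and $C$ denote positive constants that depend only on $\delta_0$ and may change between occurrences.

**Theorem 3 (Stability):** Assume (A1)–(A4), $2r/\omega\le\delta_0$, and $\eta\le c$.

(a) Every estimate $\hat A$ from (3) satisfies $\operatorname{err}(\hat A)\le C(\sqrt{rD\eta}+D\eta)$.

(b) Suppose that $K\subseteq\operatorname{conv}\hat A+rB$ and $\operatorname{vol}(\hat A)\le e^\zeta\operatorname{vol}(A)$, where $0\le\zeta\le c$. Then $\operatorname{err}(\hat A)\le CD\sqrt{\eta+\zeta}$.

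*Proof:* See Appendix E. ∎

*Remark 1:* Part (b) links the two beliefs. Under (A5) and $r<\omega/2$, the smallest simplex within distance $r$ of every pixel is also $S$. The worst case Winter problem and the noise-tolerant Craig problem then have the same value and the same solution.

**Corollary 1:** Fix $A$ and $p>0$, and let $L\to\infty$. Assume (A1) and (A2), with deterministic abundances that include at least $pL$ pure pixels of each endmember. Let the noise vectors be independent and identically distributed.

(a) If the noise is uniform on $rB$ with $r<\omega/2$, the estimates from (3) have error $O_P(L^{-1/N})$. Every maximum-volume simplex in $K$ has error at least $r-o_P(1)$.

(b) Let the noise be $\mathcal N(0,\sigma_L^2I)$, put $r=\sigma_L\sqrt{2\log L+N\log\log L}$, and suppose that $2r/\omega\le\delta_0$. The estimates from (3) have error $O_P(\sigma_L\sqrt{\log\log L})$. Every maximum-volume simplex in $K$ has error at least $(1-o_P(1))\,\sigma_L\sqrt{2\log L}$.

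*Proof:* See Appendix F. ∎

*Remark 2:* Assumption (A5) is an idealization. With continuous noise it holds only in the limit, and the rate in (a) deteriorates quickly with $N$. Part (b) requires $\sigma_L=O(1/\sqrt{\log L})$. We do not claim that either rate is optimal among all estimators.

## V. A POLYNOMIAL-TIME ALGORITHM

Let $\tau$ and $\theta$ be small constants depending on $\delta_0$, and put $\beta=1-\delta_0$. With $r=1$, call endmember $i$ *heavy* if $\|g_i\|>\tau$, and *light* otherwise. By Lemma 1(a), fewer than $\tau^{-2}$ endmembers are heavy, however large $N$ is. Their best pure pixels can therefore be guessed. By Lemma 1(b), $T$ has only a bounded number of large eigenvalues. The important part of the remaining distortion can therefore be guessed too, after which a simple iteration contracts.

The algorithm keeps $N$ slots, some of which hold guessed pixels. A *sweep* along vectors $b_1,\dots,b_N$ returns a pair $(V,U)$. In a guessed slot, $v_i$ is the guessed pixel. In any other slot, $v_i$ is a pixel that maximizes $b_i^Tx[n]$. In all slots, $u_i=b_i/\|b_i\|$, or any unit vector if $b_i=0$.

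For pixels $x$ and $y$, write $x\sim_ty$ if $x-y\in2B+(t/\beta)(K-K)$.

**TABLE I. Worst case endmember extraction with accuracy $\varepsilon\in(0,1)$**

> **Step 1 (guess).** For each set of fewer than $\tau^{-2}$ pixels, give each of these pixels a slot and run Steps 2–4.
>
> **Step 2 (coarse search).** Call a pixel $x$ a *loner* if it is at distance more than $2$ from the convex hull of the guessed pixels and the pixels $y\not\sim_{4\tau}x$. Group the loners by $\sim_{12\tau/\beta}$. Fill the free slots with one loner from each group, obtaining $V^0$. Sweep along the $g_i(V^0)$ to obtain $V^1$. Sweep along the $g_i(V^1)$ to obtain $(V^2,U)$.
>
> **Step 3 (net).** Let $J=I-UG(V^2)$. Let $Q$ be the orthogonal projector onto the eigenvectors of $T(V^2)$ with eigenvalues above $\theta^2$, and let $k=\operatorname{rank}Q$. Let $R$ be the orthogonal projector onto the complement of the range of $J(I-Q)$. Take a Frobenius $\theta$-net of $\{Y:Y=QYR,\ \|Y\|_F\le2\sqrt k\}$. For each net point $Y$, let $\hat P$ be the Frobenius projection of $Y-Q$ onto
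> $$\mathcal C=\{P:\|P(x[n]-x[n'])\|\le8\text{ for all }n,n'\}.$$
> Set $b_i=(I+\hat P)^Tg_i(V^2)$ and run Step 4.
>
> **Step 4 (refinement).** Repeat $\lceil C\log(2/\varepsilon)\rceil$ times: sweep along the $b_i$, set $\hat A=V-U$, and set $b_i=g_i(\hat A)$. Record the last $\hat A$ as a candidate.
>
> **Step 5 (selection).** Dilate each candidate about its centroid by the least factor $\ge1$ that brings it within distance $1$ of every pixel. Output the dilated candidate of least volume.

A branch is dropped if the grouping is not an equivalence relation with one class per free slot, if a degenerate simplex occurs, or if the condition $\operatorname{rank}R=k\le C\theta^{-4}$ fails.

**Theorem 4 (Recovery by Table I):** Assume (A1)–(A4), $2r/\omega\le\delta_0$, and $\eta\le c$. Put $\xi=\varepsilon+\sqrt\eta$ and $\kappa=D/\omega$. For suitable $\tau$ and $\theta$ depending only on $\delta_0$, some candidate has error at most $C(\sqrt{rD}\,\xi+D\xi^2)$. If also $N^2\kappa\xi\le c$, the output has error at most $CDN\sqrt{\kappa\xi}$.

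*Proof:* See Appendix G. ∎

Under (A5) we have $\xi=\varepsilon$. An output error of $\varepsilon'D$ is then reached with $O(\log(N\kappa/\varepsilon'))$ rounds of Step 4.

## VI. COMPUTATIONAL COMPLEXITY

We count arithmetic operations, symmetric eigendecompositions, and second-order cone programs of polynomial size, all treated as exact.

Step 1 makes at most $(L+1)^{\tau^{-2}}$ guesses. For each guess, Step 2 uses $O(L^2)$ cone programs. The net of Step 3 lies in a space of dimension $k^2$, so its size depends only on $\delta_0$. A round of Step 4 costs $O(N^2L)$ operations, and Steps 3 and 5 use one cone program each per candidate. For fixed $\delta_0$, the total is polynomial in $N$, $L$, and $\log(1/\varepsilon)$.

The exponent is large and grows as $\delta_0\to1$, so Table I is a tractability result and not a practical method. When $2r/\omega\le\tau$, no endmember is heavy and Step 1 needs only the empty guess.

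*Remark 3:* Without assumptions on the data, (3) is NP-hard. For $L=N$ affinely independent pixels, its value is zero exactly when $K$ has width at most $2r$, and computing the Euclidean width of a simplex is NP-hard [16].

## VII. CONCLUSION

For a known noise bound below half the simplex width, outward pure pixels play the role in the worst case Winter problem that pure pixels play in the noiseless one. They are necessary and sufficient for exact recovery. The threshold is sharp as $N$ grows, and at every fixed fraction of it the recovery is stable and has polynomial complexity. We have not determined the best constant for arbitrary estimators, which lies between $1/2$ and $1/\sqrt2$. We also do not know whether the enumeration in Table I can be avoided near the threshold.

## APPENDIX

### A) Proofs of Lemmas 1 and 2

*Lemma 1(a).* A zero-sum vector is a difference of two probability vectors exactly when its $\ell_1$ norm is at most $2$. Hence

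$$\operatorname{conv}V-\operatorname{conv}V=\{y:\|Gy\|_1\le2\}. \tag{6}$$

The width is the radius of the largest centered ball in this set, which gives the formula for $\delta$. By duality, $\|\sum_i\pm g_i\|\le\delta$ for all signs. Averaging the square over the signs gives the second claim. The third follows from $g_i^T(v_i-v_j)=1$ for $j\ne i$.

*Lemma 1(b).* The spectral bound follows from $\|WGy\|\le\|Gy\|_1$. For the Frobenius bound, convexity lets us assume that $\|w_i\|=1$. Let $y$ be a standard Gaussian vector and $f=\sum_i\operatorname{sign}(w_i^Ty)g_i$. Then $\|f\|\le\delta$ and $\mathbb E[yf^T]=\sqrt{2/\pi}\,WG$. Bessel's inequality gives $\|\mathbb E[yf^T]\|_F^2\le\mathbb E\|f\|^2\le\delta^2$.

*Lemma 1(c).* Write $ZGQ=(Z\Delta^{1/2})(\Delta^{-1/2}GQ)$ with $\Delta=\operatorname{diag}(\|g_i\|)$. The first factor has Frobenius norm $\|Z\|_V$, and the second has Gram matrix $Q^TTQ$.

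*Lemma 1(d).* The affine map from $V$ to $V'$ has linear part $X$. This gives all claims but the last. Put $M=ZG$ and $g_i'=g_i(V')$, so that $g_i-g_i'=M^Tg_i'$. Then

$$2\|g_i\|\|g_i'\|(1-h_i^Th_i')\le\|g_i-g_i'\|^2=\|M^Tg_i'\|^2 .$$

Dividing by $2\|g_i'\|$ and summing gives $\Phi_V(H(V'))\le\frac12\operatorname{tr}(M^TT(V')M)$. Now apply (b) to $V'$.

*Lemma 2(a).* Every column has Euclidean norm at most $1$, so $|\det\Pi|\le1$ by Hadamard's inequality. If $|\det\Pi|\ge1-t$, every column has norm at least $1-t$. Its largest entry is at least its squared norm, hence at least $1-2t$. If two columns had such entries in the same row, their difference would have norm at most $4t$. Hadamard's inequality would then give $|\det\Pi|\le4t<1-t$.

*Lemma 2(b).* In the induced $\ell_1$ norm, $\|I-\Pi\|_1\le2\mu$, so $\|\Pi^{-1}\|_1\le(1-2\mu)^{-1}\le2$. We have $\tilde G=\Pi^{-1}G$ and $\tilde G-G=\Pi^{-1}(I-\Pi)G$. Column $i$ of $\Pi^{-1}(I-\Pi)$ has $\ell_1$ norm at most $4\mu_i$. The displayed bounds follow. Finally, $g\mapsto\|g\|-g^Tu$ is $2$-Lipschitz for $u\in B$. ∎

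### B) Proof of Lemma 3

(a) Put $Z=W-U$ and $M=ZG$. By Lemma 1(d), the volume ratio is $|\det(I+M)|$. The definitions and (4) give

$$\operatorname{tr}M=\Phi_V(U)-\Phi_V(W)=\ell^2-2a\ell,\qquad \|Z\|_V^2\le2\ell^2. \tag{7}$$

Also $M-T=(W-H)G-UG$. Lemma 1(b), Lemma 1(c), and (4) therefore give $\|M-T\|\le\delta'$.

Let $q_1,\dots,q_{N-1}$ be a complex orthonormal basis in which $M$ is triangular. The eigenvalues of $M$ are $\lambda_k=q_k^*Mq_k$. Put $x_k=\operatorname{Re}\lambda_k$ and $t_k=q_k^*Tq_k$. Then $0<t_k\le\delta'$ and $x_k\ge t_k-\delta'$. It follows that

$$1+sx_k\ge t_k/\delta'\qquad\text{for }0\le s\le1. \tag{8}$$

Indeed, the left side is affine in $s$, the case $s=0$ is clear, and the case $s=1$ follows from
$$1+t_k-\delta'-t_k/\delta'=(1-\delta')(1-t_k/\delta')\ge0.$$
By (8),

$$\log|1+\lambda_k|\ge\log(1+x_k)=x_k-\int_0^1\frac{s\,x_k^2}{1+sx_k}\,ds\ge x_k-\frac{\delta'x_k^2}{2t_k}. \tag{9}$$

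Since $\lambda_k=\sum_i(q_k^*z_i)(g_i^Tq_k)$, the Cauchy–Schwarz inequality gives

$$x_k^2\le|\lambda_k|^2\le t_k\sum_i\|g_i\|\,|q_k^*z_i|^2 .$$

Thus $\sum_kx_k^2/t_k\le\|Z\|_V^2$. Summing (9) over $k$ and using (7), we obtain

$$\log|\det(I+M)|\ge\operatorname{tr}M-\tfrac{\delta'}2\|Z\|_V^2\ge(1-\delta')\ell^2-2a\ell .$$

(b) Now let $M=(W-H)G$. Then $\operatorname{tr}M=-a^2$ and $\|M\|_F^2\le2\delta a^2$. Applying $\log y\le y-1$ to the eigenvalues of $(I+M)^T(I+M)$ gives

$$\log|\det(I+M)|\le\operatorname{tr}M+\tfrac12\|M\|_F^2\le-(1-\delta)a^2 .\qquad∎$$

### C) Proof of Theorem 1

Since $K\subseteq S+B$, each $V\in K^N$ can be written as $A\Pi+W$, with $\Pi$ column-stochastic and $W\in B^N$. Taking $U=W$ gives

$$\varphi(V)\le|\det\Pi|\operatorname{vol}(A)\le\operatorname{vol}(A). \tag{10}$$

Suppose that $\varphi(V)=\operatorname{vol}(A)$. By Lemma 2(a), we may reorder $V$ so that $\Pi=I$. Then $U=W$ solves the inner problem. The gradient in $u_i$ at this point is $-\operatorname{vol}(A)g_i$, which forces $w_i=h_i$. Hence, whatever the width,

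$$\varphi(V)=\operatorname{vol}(A)\quad\Longrightarrow\quad V=A+H(A)\text{ up to ordering.} \tag{11}$$

The point $\alpha_i+h_i$ is the only maximizer of $g_i^Ty$ over $y\in S+B$. If it lies in $K$, it is an extreme point of $K$, and so it is a pixel. Thus, if (A5) fails, the optimal value of (3) is below $\operatorname{vol}(A)$, and no estimate equals $A$.

If (A5) holds, then $V=A+H(A)$ is feasible. By (5), its inner problem has value $\operatorname{vol}(A)$ and the unique solution $U=H(A)$. By (10) and (11), this $V$ is the only outer solution up to ordering. ∎

### D) Proof of Theorem 2

We do not normalize $r$ in this proof.

(a) Take the $\alpha_i$ to be the standard unit vectors of $\mathbb R^N$, within their affine hull. On zero-sum vectors, $Gy=y$. Since $N$ is even, Lemma 1(a) gives $\omega=2/\sqrt N$. The circumradius is $\sqrt{(N-1)/N}$, and $A+rH$ is a dilation of $A$ about its center. Therefore

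$$\omega(A+rH)=\omega+\frac{2r}{\sqrt{N-1}}\le2r .$$

Moves of length at most $r$ bring all vertices of $A+rH$ into one hyperplane, so $\varphi(A+rH)=0$. By (10) and (11), the optimal value of (3) is below $\operatorname{vol}(A)$.

(b) For $0<|s|<1$ and $z>0$, let

$$\alpha_{1,2}=\big(\pm(1,s),\,z\big),\qquad \alpha_{3,4}=\big(\pm(s,1),\,-z\big).$$

The barycentric coordinates are $\frac14+g_i^Ty$, where

$$g_{1,2}=\Big(\pm\frac{(1,-s)}{2(1-s^2)},\ \frac1{4z}\Big),\qquad g_{3,4}=\Big(\pm\frac{(-s,1)}{2(1-s^2)},\ -\frac1{4z}\Big).$$

Choose $r=2(1-s^2)\|g_1\|$. The outward pixels are $(\pm2,0,z')$ and $(0,\pm2,-z')$, with $z'=z+(1-s^2)/(2z)$. Neither these pixels nor $r$ changes when $s$ is replaced by $-s$. Two different congruent tetrahedra therefore explain the same data.

As $s\to0$ and $z\to\infty$, we have $r\to1$ and $\|Gy\|_1\to|y_1|+|y_2|$ uniformly on $B$. Hence $r/\omega\to1/\sqrt2$. ∎

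### E) Proof of Theorem 3

Put $\delta_1=(1+\delta_0)/2$. The exponent in Lemma 3(a) is at least $-a^2/(1-\delta')$. Applying that lemma to $A$ and $W^\circ$ gives

$$\varphi(A+W^\circ)\ge e^{-C\eta}\operatorname{vol}(A). \tag{12}$$

(a) Write an outer solution as $V=\tilde A+W$ with $\tilde A=A\Pi$. By (10) and (12), $|\det\Pi|\ge e^{-C\eta}$. After reordering, Lemma 2 gives $\mu\le C\eta$ and $\delta(\tilde A)\le\delta_1$. In particular, $\|\tilde\alpha_i-\alpha_i\|\le CD\eta$.

Let $U$ be an inner solution, and apply Lemma 3 to $\tilde A$, $W$, and $U$. Part (b) gives $\varphi(V)\le e^{-(1-\delta_1)a^2}\operatorname{vol}(A)$, so $a^2\le C\eta$ by (12). Since $\operatorname{vol}(V-U)\le\operatorname{vol}(\tilde A)$, part (a) gives $\ell\le2a/(1-\delta')\le C\sqrt\eta$. By (7) and Lemma 1(a), $\|w_i-u_i\|^2\le CD\eta$. Adding the two errors and restoring $r$ proves the claim.

(b) By the covering assumption, there are $U\in B^N$ and a column-stochastic $\Pi$ with
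$$A':=A+W^\circ-U=\hat A\Pi.$$
Then $\operatorname{vol}(A')\le e^\zeta\operatorname{vol}(A)$, so Lemma 3(a) gives $\ell^2\le C(\eta+\zeta)$. Hence $\|\alpha_i'-\alpha_i\|^2\le CD(\eta+\zeta)$.

By (12), $|\det\Pi|\ge e^{-\zeta-C\eta}$. After reordering $\hat A$, Lemma 2(a) gives $\mu\le C(\eta+\zeta)$, and $\|\alpha_i'-\hat\alpha_i\|\le\mu\operatorname{diam}(\hat A)$. It follows that $\operatorname{diam}(\hat A)\le(D+4)/(1-2\mu)$. Since $D\ge\omega>2$, both errors are at most $CD\sqrt{\eta+\zeta}$. ∎

### F) Proof of Corollary 1

Here $r$ is not normalized, and implied constants may depend on $A$ and $p$.

In case (a), a cap of height $tr$, with $t\le1$, has probability of order $t^{N/2}$. Thus $\eta=O_P(L^{-2/N})$, and Theorem 3(a) applies.

In case (b), we use $\Pr(\chi^2_{N-1}>x)=O(x^{(N-3)/2}e^{-x/2})$. A union bound shows that (A3) holds with probability tending to one. With probability tending to one, we also have, for every $i$,
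$$h_i^Tw_i^\circ\ge\sigma_L\sqrt{2\log L-2\log\log L},$$
because each of at least $pL$ independent pure pixels exceeds this level with probability of order $\sqrt{\log L}/L$. Then $\eta=O(\sigma_L\log\log L/\sqrt{\log L})\to0$ and $r\eta=O(\sigma_L^2\log\log L)$. Theorem 3(a) again applies.

For the lower bounds, fix $t<t'<1$. In both cases, for any fixed unit vector, the largest noise projection among the pure pixels of an endmember exceeds $t'r$ with probability tending to one. A sufficiently fine finite net of directions and (A3) then give $K\supseteq S+trB$. Each vertex of a maximum-volume simplex lies on the boundary of $K$, since the volume is locally a nonconstant affine function of that vertex. Its distance from $S$ is therefore at least $tr$. ∎

### G) Proof of Theorem 4

We follow the branch that guesses exactly the best pure pixels of the heavy endmembers. In the analysis of Steps 2 and 3, the constants $C$ do not depend on $\tau$ or $\theta$. Put

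$$\delta_1=\frac{1+\delta_0}2,\qquad m_0=\frac{1-\delta_1}{80},\qquad f=\frac{1-\delta_1}{12},\qquad \rho=\sqrt{\frac{1+\delta_1}2}.$$

Call $(b_i)$ *$m$-admissible* if, for every light $i$ and every $j\ne i$,

$$\|b_i\|\le m,\qquad b_i^T(\alpha_i-\alpha_j)\ge\tfrac12 .$$

A tuple of pixels is written as $\tilde A+W$ with $\tilde A=A\Pi$, according to (1). The quantities $\mu_i$, $\mu$, $E$, and $\tilde G$ are those of Lemma 2.

**Lemma 4 (One Sweep):** Let $(b_i)$ be $m$-admissible with $m\le m_0$, and let the sweep return $(\tilde A+W,U)$. Put $e_i=1-u_i^Tw_i^\circ\in[0,2]$ and $F=(\sqrt{\Phi_A(U)}+\sqrt\eta)^2$. Then

$$\sum_i\|g_i\|e_i\le F,\qquad \|w_i-u_i\|^2\le2e_i,\qquad \mu_i\le2\|b_i\|e_i, \tag{13}$$

and $\mu_i=0$ for heavy $i$. Consequently,

$$\mu\le4m,\qquad \delta(\tilde A)\le\delta_1,\qquad E\le8mF,\qquad \|W-U\|_{\tilde A}^2\le2(1+16m)F. \tag{14}$$

*Proof:* We have
$$e_i=(1-u_i^Th_i)+(1-h_i^Tw_i^\circ)+(u_i-h_i)^T(h_i-w_i^\circ).$$
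The Cauchy–Schwarz inequality and (4) give the first bound in (13).

For light $i$, the chosen pixel scores at least as high as $\alpha_i+w_i^\circ$, and $b_i^T(\alpha_i-\tilde\alpha_i)\ge\mu_i/2$. Therefore

$$\frac{\mu_i}{2\|b_i\|}+(1-u_i^Tw_i)\le e_i .$$

For heavy $i$, we have $\mu_i=0$ and $w_i=w_i^\circ$. Since $\|w_i-u_i\|^2\le2(1-u_i^Tw_i)$, (13) follows. Lemma 2(b) and the bound $\|W-U\|_{\tilde A}^2\le\|W-U\|_A^2+4E$ give (14). ∎

**Lemma 5 (New Directions):** Let $\mu\le1/4$ and $\|z_i\|\le2$ for all $i$. Suppose that $X=I+Z\tilde G$ is invertible, and put $b_i=g_i(\tilde A+Z)$. For $j\ne i$,

$$\|b_i\|\le\|X^{-1}\|\big(\|g_i\|+\min\{4\mu,E\}\big),\qquad b_i^T(\alpha_i-\alpha_j)\ge1-8\mu-8\|b_i\| .$$

*Proof:* The first bound follows from $b_i=X^{-T}\tilde g_i$ and Lemma 2(b). For $y=\alpha_i-\alpha_j$, the same lemma gives $\tilde g_i^Ty\ge1-8\mu$ and $\|\tilde Gy\|_1\le4$. Now use $b_i^Ty=\tilde g_i^Ty-b_i^TZ\tilde Gy$. ∎

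*Step 2: the loners.* By (A4), $S\subseteq K+B$. Also $2B\subseteq\delta_0(S-S)$. Hence $S-S\subseteq(K-K)+\delta_0(S-S)$, and comparing support functions gives

$$\beta(S-S)\subseteq K-K. \tag{15}$$

Let pixels $x$ and $y$ have abundances $s$ and $s'$, and let $i$ be light. We use two facts.

- If $s_i,s_i'\ge1-t$, then $x\sim_ty$. This follows from (6) and (15).
- If $x\sim_ty$, then $|s_i-s_i'|\le4\tau+2t/\beta$. This follows from $\|g_i\|\le\tau$ and the bound $|g_i^Tv|\le2$ on $K-K$.

The best pure pixel $x$ of a light endmember $i$ has $i$th barycentric coordinate at least $1-\tau$. The guessed pixels and the pixels $y\not\sim_{4\tau}x$ all have $i$th abundance below $1-4\tau$. Every point within distance $2$ of their hull thus has $i$th coordinate below $1-\tau$. So $x$ is a loner.

Conversely, every pixel is within distance $2$ of the hull of the $N$ best pure pixels. A loner must therefore be related by $\sim_{4\tau}$ to the best pure pixel of some light $i$. By the second fact, it has $s_i\ge1-t_1$, where $t_1=12\tau/\beta$.

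Loners with the same $i$ are related by $\sim_{t_1}$. Loners with different $i$ are not, because $1-2t_1>4\tau+2t_1/\beta$ for small $\tau$. There is thus one group per light endmember. After the slots are labeled accordingly, $V^0$ has $\mu\le C\tau$.

*Step 2: the two sweeps.* Suppose that a pixel tuple $V=\tilde A+W$ has $\mu\le C\tau$. For small $\tau$ we have $\delta(\tilde A)\le\delta_1$. Then $X=I+W\tilde G$ satisfies $\|X\|\le2$ and $\|X^{-1}\|\le(1-\delta_1)^{-1}$. By Lemmas 1(d) and 5, for light $i$ and $j\ne i$,

$$\delta(V)\le C,\qquad \|g_i(V)\|\le C\tau,\qquad g_i(V)^T(\alpha_i-\alpha_j)\ge1-C\tau. \tag{16}$$

By (14), the next sweep again has $\mu\le C\tau$. Hence (16) holds for $V^0$, $V^1$, and $V^2$.

For the first sweep, Lemma 2(b), (13), and Lemma 1(a) give

$$E\le16\sum_i\|g_i(V^0)\|\|g_i\|\le16\,\delta(V^0)\delta(A)\le C .$$

Lemmas 1(b), 1(d), and 2(b) then give $\Phi_A(H(V^1))\le C$. The second sweep therefore has $F\le C$. Writing $V^2=\tilde A+W$, we obtain from (14) that

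$$E\le C\tau,\qquad \|W-U\|_{\tilde A}\le C. \tag{17}$$

*Step 3.* Put $P=W\tilde G$, $X=I+P$, $\Gamma=G(V^2)$, $\gamma_i=g_i(V^2)$, and $T_2=T(V^2)$. Then $\tilde g_i=X^T\gamma_i$, so $\|\gamma_i\|$ and $\|\tilde g_i\|$ agree within a factor $C$. By Lemma 1(b), $\|P\|_F\le2$ and $\|T_2\|_F\le C$. In particular, $k\le C\theta^{-4}$.

Since $X^{-1}=I-W\Gamma$, we have $J-X^{-1}=(W-U)\Gamma$. Lemma 1(c) and (17) give

$$\|(J-X^{-1})(I-Q)\|_F\le C\theta .$$

For small $\theta$, it follows that $\|Jy\|\ge\|y\|/4$ on the range of $I-Q$. Hence $\operatorname{rank}R=k$, and the pseudoinverse of $J(I-Q)$ has norm at most $4$. Moreover,

$$QXJ(I-Q)=QX(J-X^{-1})(I-Q).$$

Multiplying on the right by that pseudoinverse gives $\|QX(I-R)\|_F\le C\theta$. As $\|QXR\|_F\le2\sqrt k$, some net point satisfies $\|Y-QX\|_F\le C\theta$. Equivalently, $\|(Y-Q)-QP\|_F\le C\theta$.

For $y\in K-K$, we have $\|Gy\|_1\le4$, and so $\|Py\|\le\|\tilde Gy\|_1\le8$. Thus $QP\in\mathcal C$. Projection onto $\mathcal C$ is nonexpansive, so

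$$\|\hat P-QP\|_F\le C\theta. \tag{18}$$

By (15), $\|\hat P(\alpha_i-\alpha_j)\|\le8/\beta$. Together with (16) and $\|\hat P\|\le C$, this shows that the vectors $b_i=(I+\hat P)^T\gamma_i$ are $C\tau$-admissible for small $\tau$.

Let $U'$ consist of their normalized versions. We have $\tilde g_i-b_i=(P-\hat P)^T\gamma_i$ and $\|u_i'-h_i(\tilde A)\|\le2\|\tilde g_i-b_i\|/\|\tilde g_i\|$. Hence

$$\Phi_{\tilde A}(U')\le C\|T_2^{1/2}(P-\hat P)\|_F^2\le C\theta^2 .$$

The last inequality uses $\|T_2^{1/2}(I-Q)P\|_F\le2\theta$ and (18). By Lemma 2(b) and (17), $\Phi_A(U')\le C(\theta^2+\tau)$.

We now fix $\theta$ and $\tau\le m_0/4$ so small that Step 4 starts with

$$(b_i)\ \ m_0\text{-admissible},\qquad \sqrt{\Phi_A(U)}\le f, \tag{19}$$

where $U$ denotes the normalized directions.

*Step 4.* Take $c$ so small that $\sqrt\eta\le(1-\rho)f$. Suppose that (19) holds before a round, so that $F\le4f^2$. Write $\hat A=\tilde A+Z$ with $Z=W-U$, and put $X=I+Z\tilde G$. By Lemma 1(c) and (14),

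$$\|Z\tilde G\|_F^2\le2\delta_1(1+16m_0)F\le16f^2 .$$

Thus $\|X^{-1}\|\le(1-4f)^{-1}\le3/2$ and $\delta(\hat A)\le\delta_1/(1-4f)\le1$. For the new directions $U^+=H(\hat A)$, Lemmas 1(d) and 2(b) give

$$\Phi_A(U^+)\le\delta_1(1+16m_0)F+16m_0F\le\rho^2F .$$

That is,

$$\sqrt{\Phi_A(U^+)}\le\rho\big(\sqrt{\Phi_A(U)}+\sqrt\eta\big)\le f. \tag{20}$$

For light $i$, Lemma 5 and (14) give

$$\|b_i^+\|\le\tfrac32(\tau+32m_0f^2)\le m_0,\qquad (b_i^+)^T(\alpha_i-\alpha_j)\ge1-40m_0\ge\tfrac12 .$$

So (19) is preserved. Iterating (20) shows that the last two sweeps have $F\le C\xi^2$.

In the last sweep, (13) and Lemma 1(a) give $\|z_i\|^2\le2F/\|g_i\|\le CD\xi^2$. Lemma 5 gives $\|b_i\|\le2(\|g_i\|+E')$, where $E'\le C\xi^2$ belongs to the preceding sweep. By (13), $\mu_i\le4F+8E'\le C\xi^2$. This candidate therefore has error at most $C(\sqrt D\,\xi+D\xi^2)$, which is the first claim.

*Step 5.* This candidate has error at most $CD\xi\le\omega/4$, so its width is at least $\omega/2$. Dilating a simplex of width $\omega'$ about its centroid by $1+t$ moves each facet outward by at least $t\omega'/N$. With $t=CN\kappa\xi$, each of $S$ and $\operatorname{conv}\hat A$ thus lies in the $(1+t)$-dilate of the other.

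The dilate of $\hat A$ is then within distance $1$ of every pixel, and its volume is at most $(1+t)^{2N}\operatorname{vol}(A)$. The output is also within distance $1$ of every pixel, and its volume is no larger. Theorem 3(b) with $\zeta=CN^2\kappa\xi$ gives the second claim. ∎
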